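# THE COST OF SHORTENING A LARGE RANDOM PROJECT: A SQUARE LAW

Claude

*Autonomous unpublished manuscript*

*This paper determines the limiting time-cost curve of two kinds of large random project, when every activity can be shortened to zero at unit cost per unit time. The first kind consists of many wide stages, each activity waiting for its neighbors in the preceding stage, with independent exponential or geometric durations. When length and width are comparable, removing a fraction δ of the project duration costs a fraction δ² of the total work. For exponential durations, the smallest share of critical activities in an optimal schedule tends to δ. The second kind consists of unit activities at uniform random points of a diamond, ordered coordinatewise. The same square law holds for it. This proves Sjöstrand's conjecture that the corresponding Robinson–Schensted diagram has a triangular limit shape, and makes explicit his variational formula for other densities.*

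KELLEY [9] showed how to compute, by network flows, the least cost of completing a project by each possible date. His paper ends with an empirical observation (his Remark 7). In the real projects examined, fewer than a tenth of the activities were critical, even after expediting. He took this as an argument against expediting all activities alike, and suspected an instance of Pareto's principle. His algorithm solves any given project, but it does not say what cost curve, or what share of critical activities, one should expect in a large one.

We answer these questions exactly for certain random projects. Throughout, all cost slopes are one and all crash durations are zero. The results are these.

1. In a large staged project with independent geometric or exponential durations, a relative shortening δ costs a fraction δ² of the total work (Theorems 7 and 8).
2. With exponential durations, a fraction δ of the activities is critical in every optimal schedule, and some optimal schedule has no other critical activity (Theorems 2 and 8).
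3. The square law also holds for unit activities placed uniformly at random in a rectangle whose sides are parallel to the diagonals (Theorem 9).

With unit slopes, the cost curve is equivalent to Greene's partition of an ordered set [7]; the connection with network flows is developed by Frank [4]. The limit of this partition has long been known for a rectangle with sides parallel to the *axes*. This is the work of Logan and Shepp [12] and of Vershik and Kerov [17] for random points, and it follows from Johansson [8] for lattices. There the critical paths spread from one corner and converge on another, and their density varies from place to place. See reference 2 for their geometry.

Those results did not determine the cost per unit area in a region where the critical paths have constant density. For random points, Sjöstrand [15] proved that this local cost exists and that it governs every other sampling density through a variational problem. He conjectured its value, in the equivalent form that uniform points in a diamond give a triangular limit shape. Theorem 9 proves this conjecture, which so far as we know has been open. Emig and Kardar [3] treated a related continuum system of lines by the nonrigorous replica method. Vazquez et al. [16] found a vanishing share of critical activities in a generative model of projects, without optimal expediting.

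The proof winds the project around a cylinder and passes a rectangular Young tableau along it. The rule for updating the tableau is a known one, the combinatorial R-matrix [14]. Kuniba, Lyu, and Okado [10] used its stationarity under random input to study box-ball systems. For a tableau with one row it is closely related to Hammersley's process on a circle [1], and reference 11 relates that case to subsequence statistics. The steps added here are an inequality by which a $k\times\ell$ tableau bounds both $k$ chains and $\ell$ antichains on the cylinder, and a reflection argument that carries both bounds to the plane. Duality then forces equality.

## FORMULATION OF THE PROBLEM

A *project* is a finite partially ordered set of *activities*. Activity $p$ has a *normal duration* $D_p\ge0$, and $W=\sum_p D_p$ is the *total work*. A *schedule* for the deadline $\lambda$ assigns durations $y_p$ such that

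$$0\le y_p\le D_p,\qquad \sum_{p\in c}y_p\le\lambda\quad\text{for every chain }c .$$

Its cost is $\sum_p(D_p-y_p)$. The least cost is $C(\lambda)$, and a schedule attaining it is *optimal*. An activity is *critical* in a schedule if it lies on a chain whose durations add up to exactly $\lambda$. This is the model of reference 9, with unit slopes and zero crash durations, after the event times are eliminated.

The *staged project* $S(n,w)$ has as activities the integer pairs

$$(u,v),\qquad 1\le u\le n,\quad 1\le v\le 2w,\quad u+v\text{ even}.$$

Activity $(u,v)$ precedes $(u',v')$ when $u<u'$ and $|v'-v|\le u'-u$. Thus there are $n$ stages of $w$ activities, and each activity after the first stage waits for its one or two neighbors in the stage before. In the coordinates

$$i=(u+v)/2,\qquad j=(u-v)/2,$$

this is the coordinatewise order of the square lattice.

We say that the durations are *geometric* if they are independent and $\Pr(D_p=d)=(1-q)q^d$ for $d=0,1,\dots$, where $0<q<1$ is fixed. Put

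$$\mu=\frac q{1-q},\qquad \tau=\frac{\sqrt q}{1-\sqrt q},\qquad \theta=\frac{2\sqrt q}{1+\sqrt q}.$$

Then $\mu$ is the mean duration, and $\tau\theta=2\mu$. We shall also use the function

$$\varphi(x)=2x-x^2\quad(0\le x\le1),\qquad \varphi(x)=1\quad(x\ge1).$$

Our object is to *find the limit of $C(\lambda)/W$, and of the share of critical activities, as the project grows.* Limits of random quantities are in probability. Unless otherwise stated, $n$ and $w$ may tend to infinity in any manner.

REMARK 1: If $w/n$ stays between two positive constants, the shape theorems of last passage percolation [8, 13] give the duration of the unexpedited project. It is $(\tau+o(1))n$ for geometric durations, and $(2+o(1))n$ for exponential durations of mean one. The parameter $\delta$ below is then the relative shortening. This interpretation is not used in the proofs.

## PROPERTIES OF THE PROJECT COST FUNCTION

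Let $G_k$ be the greatest total normal duration of a union of $k$ chains. When the $D_p$ are integers, let $G'_\ell$ be the maximum of $\sum_p\min(D_p,n_p)$ over all families of $\ell$ antichains, where $n_p$ is the number of antichains containing $p$. Repetitions are allowed in both kinds of family. The following is a form of Greene's theorem.

THEOREM 1: *For every project and every $\lambda\ge0$,*

$$C(\lambda)=\max_{k\ge0}\,(G_k-k\lambda). \tag{1}$$

*If the $D_p$ are integers, then also*

$$G_k=\min_{\ell\ge0}\,(W-G'_\ell+k\ell). \tag{2}$$

*Proof.* If $K$ is a union of $k$ chains and $y$ is a schedule, then

$$\sum_p(D_p-y_p)\ \ge\ \sum_{p\in K}(D_p-y_p)\ \ge\ \sum_{p\in K}D_p-k\lambda. \tag{3}$$

Hence $C(\lambda)$ is at least the right side of (1).

For integer data, replace each $p$ by a chain of $D_p$ elements. Greene's theorem [7] gives a partition $\nu_1\ge\nu_2\ge\cdots$ of $W$ such that $G_k=\nu_1+\dots+\nu_k$ and $G'_\ell=\sum_i\min(\nu_i,\ell)$. This implies (2), and also that $W-G'_\ell=\max_k(G_k-k\ell)$.

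Take $\ell$ antichains attaining $G'_\ell$, and put $y_p=\min(D_p,n_p)$. A chain meets each antichain at most once, so this is a schedule for the deadline $\ell$. Its cost is $W-G'_\ell$. Thus (1) holds for integer data. It follows for rational data by scaling, and for real data by continuity.

THEOREM 2: *Let the $D_p$ be positive and independent, with continuous distributions, and fix $\lambda>0$. Almost surely a unique pair $(k,K)$ maximizes the right side of (3), and:*

*(a) every activity in $K$ is critical in every optimal schedule;*

*(b) some optimal schedule has no other critical activity;*

*(c) in $S(n,w)$, the set $K$ has exactly $kn$ elements.*

*Proof.* Two different pairs give equal values with probability zero, which proves uniqueness. For an optimal $y$, equality holds throughout (3). Hence each of the $k$ chains has length $\lambda$, which proves (a). Also $y_p=D_p$ outside $K$.

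Increase every $D_p$ outside $K$ by an amount $\epsilon>0$, so small that $(k,K)$ remains the maximizer. An optimal schedule for the new data has the same cost and shortens nothing outside $K$. Subtract $\epsilon$ from its durations outside $K$. The result is optimal for the original data, and every chain not contained in $K$ has length at most $\lambda-\epsilon$. This proves (b).

For (c), note that $w$ chains cover $S(n,w)$, so $k\le w$. Extend the chains to paths through all the stages. Write these as functions $v=\gamma_r(u)$ with steps $\pm1$, sorted pointwise so that $\gamma_1\le\dots\le\gamma_k$. Let $\bar\gamma(u)$ be the largest $v$ in stage $u$, and define

$$\gamma'_1=\gamma_1,\qquad \gamma'_r=\max(\gamma_r,\gamma'_{r-1}+2),\qquad \gamma''_r=\min\bigl(\gamma'_r,\ \bar\gamma-2(k-r)\bigr).$$

The $\gamma''_r$ are $k$ disjoint paths in $S(n,w)$.

They cover $K$. Indeed, if $(u,v)\in K$, the least $r$ with $\gamma'_r(u)\ge v$ satisfies $\gamma'_r(u)=v$. Then either $\gamma''_r(u)=v$, or $v=\bar\gamma(u)-2(k-r')$ for some $r'>r$, in which case $\gamma''_{r'}(u)=v$. Since durations are positive and $K$ is optimal, $K$ is the union of these paths.

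## AN INEQUALITY FOR ROUTES THROUGH A WORD

A *word* is a finite sequence of real numbers, its letters. Call a sequence *rising* if it is weakly increasing, and *falling* if it is strictly decreasing. For a word $\mathbf a$, let $G_k(\mathbf a)$ be the greatest total length of $k$ disjoint rising subsequences. Let $G'_\ell(\mathbf a)$ be the same for $\ell$ falling subsequences.

Tableaux are semistandard and are identified with their reading words. Write $P(\mathbf a)$ for the insertion tableau of $\mathbf a$. We use three standard facts, all found in Fulton [5].

*Fact 1* (Greene [6]). The first $k$ rows of $P(\mathbf a)$ contain $G_k(\mathbf a)$ boxes. Its first $\ell$ columns contain $G'_\ell(\mathbf a)$ boxes.

*Fact 2.* The tableau $P(\mathbf{ab})$ depends only on $P(\mathbf a)$ and $P(\mathbf b)$. Appending a letter is row insertion. Prefixing a letter is column insertion, whose bumping route moves to the right and weakly upward.

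*Fact 3* (Pieri). Let $T$ range over tableaux of a given shape and $\mathbf b$ over rising words, with letters in $\{1,\dots,m\}$. Consider the tableaux in these letters whose shape is the given one together with a horizontal strip. Each of the maps $(T,\mathbf b)\mapsto P(T\mathbf b)$ and $(T,\mathbf b)\mapsto P(\mathbf bT)$ is a bijection onto that set.

We first record a quadrangle inequality of a familiar type.

THEOREM 3: *For all words $\mathbf a,\mathbf b,\mathbf c$,*

$$G_k(\mathbf{abc})-G_k(\mathbf{bc})\le G_k(\mathbf{ab})-G_k(\mathbf b).$$

*The same holds for $G'_\ell$.*

*Proof.* By telescoping we may assume that $\mathbf a$ is one letter. Each side is then 0 or 1. Suppose the right side is 0. Column insertion of the letter into $P(\mathbf b)$ then ends below row $k$, so its whole route lies below row $k$. Thus $P(\mathbf{ab})$ and $P(\mathbf b)$ have the same first $k$ rows. Row insertion of $\mathbf c$ preserves this agreement, and the left side is 0.

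For $G'_\ell$, perturb equal letters of $\mathbf{abc}$ so that they increase from left to right, and then change the sign of every letter. The falling subsequences of the old word are exactly the rising subsequences of the new one. This completes the proof.

Fix integers $1\le k<m$ and $\ell\ge1$. A *carrier* is a rectangular tableau with $k$ rows, $\ell$ columns, and letters in $\{1,\dots,m\}$. Let $T_0$ be a carrier, and let $\mathbf b_1,\dots,\mathbf b_L$ be rising words in the same letters. By Fact 3 there are, successively, unique carriers $T_t$ and rising words $\mathbf b'_t$ such that

$$P(T_{t-1}\mathbf b_t)=P(\mathbf b'_tT_t). \tag{4}$$

This tableau has a first row of length $\ell+h_t$, then $k-1$ rows of length $\ell$, and then a row of length $s_t$. Here

$$h_t\ge0,\qquad 0\le s_t\le\ell,\qquad h_t+s_t=|\mathbf b_t| .$$

For example, let $k=1$, $T_0=24$, and $\mathbf b_1=135$. The tableau (4) has rows $135$ and $24$. We find $\mathbf b'_1=245$, $T_1=13$, $h_1=1$, and $s_1=2$.

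A *forward route* is any subsequence of $\mathbf b_1\cdots\mathbf b_L$. Its *breaks* are the pairs of consecutive letters that are not rising. A *backward route* is a subsequence with at most one letter from each $\mathbf b_t$. Its breaks are the pairs of consecutive letters that are not falling. One may think of a break as a turn around a cylinder of circumference $m$.

THEOREM 4: *If $k$ disjoint forward routes have altogether $M$ letters and $\beta$ breaks, then*

$$M\le \ell(\beta+k)+\sum_{t=1}^L h_t. \tag{5}$$

*If $\ell$ disjoint backward routes have altogether $M$ letters and $\beta$ breaks, then*

$$M\le k(\beta+\ell)+\sum_{t=1}^L s_t. \tag{6}$$

*Proof.* Let $F=(f_1,\dots,f_k)$ be integers, and let $\mathbf a$ be a word of integers. Define $V_{\mathbf a}(F)$ as the greatest total length of $k$ disjoint rising subsequences of $\mathbf a$, the $r$th having all its letters at most $f_r$.

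Form a word $\mathbf c$ from $k$ increasing blocks of $H$ letters each, where $H>|\mathbf a|$. Block $r$ lies in a subinterval of $(f_r,f_r+1)$. These subintervals are disjoint, and the blocks are listed from highest to lowest. A rising subsequence meets at most one block, and an optimal family in $\mathbf{ac}$ must meet every block. Therefore

$$G_k(\mathbf{ac})=kH+V_{\mathbf a}(F).$$

Now $G_k(\mathbf b'_tT_t)-G_k(T_t)=h_t$. Thus (4), Facts 1 and 2, and Theorem 3 give, for every $F$,

$$V_{T_{t-1}\mathbf b_t}(F)=V_{\mathbf b'_tT_t}(F)\le V_{T_t}(F)+h_t. \tag{7}$$

Consider the given routes. Let the $r$th entry of $F^t$ be the first letter of route $r$ in $\mathbf b_{t+1}\cdots\mathbf b_L$, or $m$ if there is none. Let $M_t$ be the number of letters that the routes take from $\mathbf b_t$. Let $\beta_t$ be the number of routes having a break whose first letter lies in $\mathbf b_t$. Obtain $\tilde F^t$ from $F^t$ by changing the entries of those routes to $m$.

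Take subsequences of $T_{t-1}$ attaining $V_{T_{t-1}}(F^{t-1})$. Append to the $r$th the letters of route $r$ in $\mathbf b_t$. The resulting subsequences are rising and obey the bounds $\tilde F^t$. Hence, by (7),

$$V_{T_{t-1}}(F^{t-1})+M_t\le V_{T_t}(\tilde F^t)+h_t .$$

A rising subsequence of $T_t$ has at most $\ell$ letters. By discarding the $\beta_t$ subsequences whose bounds were changed, we obtain

$$V_{T_t}(\tilde F^t)\le V_{T_t}(F^t)+\ell\beta_t .$$

Combine these inequalities and sum over $t$. Since $0\le V_T\le k\ell$ for every carrier $T$, the result is (5).

For (6), define $V$ by $\ell$ falling subsequences, the $r$th having all its letters greater than $f_r$. Use $\ell$ decreasing blocks, again in subintervals of $(f_r,f_r+1)$, listed from lowest to highest. Since $G'_\ell(\mathbf b'_tT_t)-G'_\ell(T_t)=s_t$, inequality (7) holds with $s_t$ in place of $h_t$. The bound that imposes no restriction is now 0 instead of $m$, and a falling subsequence of a carrier has at most $k$ letters. The rest of the argument is unchanged.

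## PROPERTIES OF THE CARRIER

For $0<\delta<1$ put

$$\kappa=\delta\theta/2,\qquad \alpha=(1-\delta)\tau .$$

Then $0<\kappa<1$, and

$$\kappa\alpha=\mu\delta(1-\delta). \tag{8}$$

THEOREM 5: *Let the multiplicities of the letters $1,\dots,m$ in the words $\mathbf b_t$ be independent geometric variables with parameter $q$. Let $T_0$ be an independent, uniformly chosen carrier. Then the law of $(h_t,s_t)$ does not depend on $t$. If $m\to\infty$, $k/m\to\kappa$, and $\ell/m\to\alpha$, then*

$$\mathbb E h_t/m\to\mu\delta,\qquad \mathbb E s_t/m\to\mu(1-\delta).$$

*Proof.* The probability of a pair $(T_0,\mathbf b_1)$ is proportional to $q^{|\mathbf b_1|}$. Equation (4) defines a bijection of such pairs that preserves the length of the rising word. Hence $T_1$ is again uniform, and it is independent of the later words. The first assertion follows by induction.

By Fact 3, the probability $\pi(h,s)$ that $(h_t,s_t)=(h,s)$ is proportional to $q^{h+s}$ times the number of tableaux of shape $\nu=(\ell+h,\ell,\dots,\ell,s)$. By Weyl's formula this number is

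$$\prod_{1\le i<j\le m}\frac{\nu_i-\nu_j+j-i}{j-i}.$$

Only the factors with $i=1$ depend on $h$. Grouping them according as $j\le k$, $j=k+1$, or $j>k+1$, we get

$$\frac{\pi(h+1,s)}{\pi(h,s)}
=q\cdot\frac{h+k}{h+1}\cdot\frac{\ell+h-s+k+1}{\ell+h-s+k}\cdot\frac{\ell+h+m}{\ell+h+k+1}. \tag{9}$$

This ratio is nonincreasing in $h$, and its middle fraction lies between 1 and $1+1/k$. At $h=\lfloor xm\rfloor$, with $x>0$, it therefore converges uniformly in $s$ to

$$R(x)=q\,\frac{(x+\kappa)(x+\alpha+1)}{x(x+\alpha+\kappa)} .$$

The function $R$ is strictly decreasing. For $x=\mu\delta$, direct substitution gives

$$\begin{aligned}(1-q)x&=\delta q, &(1-q)(x+\alpha+1)&=1+(1-\delta)\sqrt q,\\ (1-q)(x+\kappa)&=\delta\sqrt q, &(1-q)(x+\alpha+\kappa)&=\sqrt q\,\bigl[1+(1-\delta)\sqrt q\bigr].\end{aligned}$$

Thus $R(\mu\delta)=1$.

Fix a small $\epsilon>0$. There is a $c>0$ such that, for large $m$ and all $s$, the ratio (9) exceeds $1+c$ when $h\le(\mu\delta-\epsilon)m$, and is below $1-c$ when $h\ge(\mu\delta+\epsilon)m$. Both tails of the conditional law of $h_t$ given $s_t$ thus decrease geometrically. It follows that $\mathbb E h_t/m\to\mu\delta$. Finally, $\mathbb E(h_t+s_t)=m\mu$, which gives the second limit.

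## THE SQUARE LAW

THEOREM 6: *Let $S(n,w)$ have geometric durations, and fix $\epsilon>0$. With probability tending to one as $n,w\to\infty$, we have for all $k$ and $\ell$*

$$G_k\le\Bigl[\varphi\Bigl(\frac k{\theta w}\Bigr)+\epsilon\Bigr]\mu nw,\qquad
G'_\ell\le\Bigl[\varphi\Bigl(\frac \ell{\tau n}\Bigr)+\epsilon\Bigr]\mu nw. \tag{10}$$

*Proof.* The quantities $G_k$ and $G'_\ell$ are nondecreasing and at most $W$, and $W/(\mu nw)\to1$. Since $\varphi$ is continuous, it suffices to treat finitely many values of $k/(\theta w)$ and $\ell/(\tau n)$ in $(0,1)$. So fix $0<\delta<1$.

*Concentration.* Let $X$ be a function of the durations that changes by at most $|d|$ when one duration changes by $d$. Expose the durations one at a time. The martingale difference belonging to $p$ has absolute value at most $D_p+\mu$, which has exponential tails. Hence there are positive constants $c$ and $z_0$, depending only on $q$, such that

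$$\log\mathbb E\, e^{z(X-\mathbb EX)}\le cz^2nw\qquad(|z|\le z_0).$$

By a union bound, any collection of $e^{o(nw)}$ such functions lie simultaneously within $o(nw)$ of their means, with probability tending to one.

*Chains.* Let $k/w\to\delta\theta$. The *type* of a family of $k$ nonempty chains is a pair of multisets: the $v$-coordinates of their first activities, and those of their last activities. There are at most $4^{k+2w}=e^{o(nw)}$ types. For a type $\sigma$ that occurs, let $X_\sigma$ be the greatest total duration of a union of that type. Then $G_k=\max_\sigma X_\sigma$. By concentration it is enough to show, uniformly in $\sigma$, that

$$\mathbb EX_\sigma\le(2\delta-\delta^2+o(1))\,\mu nw. \tag{11}$$

Hold $n$ and $w$ fixed. Reflect $S(n,w)$ in the line $u=n+1$, reflect the image in $u=2(n+1)$, and continue until there are $J$ blocks. Give all their activities independent geometric durations. In each block choose a best family of the correspondingly reflected type.

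The last activities in one block and the first activities in the next have the same multiset of $v$-coordinates. Two activities with the same $v$ are comparable. The families therefore join into $k$ long chains, whose union has expected total duration $J\,\mathbb EX_\sigma$.

Now put $m=2w$. For an activity $p$ with lattice coordinates $(i,j)$, write $i=gm+e$ with $1\le e\le m$. Place $D_p$ copies of the letter $e$ in the word numbered $j+g$. Two different activities assigned the same letter and word would differ in $v$ by a nonzero multiple of $m+1$, which is impossible. Give the unused letter-word pairs fresh geometric multiplicities. After renumbering we have words as in Theorem 5, and their number is

$$L=(1+1/m)\,J(n+1)/2+O(1),$$

where $O(1)$ refers to $J\to\infty$.

Along a chain, $i$ and $j$ do not decrease. While $g$ is constant, neither the letter nor the number of the word decreases. When $g$ increases, the number of the word increases strictly. Thus each long chain gives a forward route, with breaks only where $g$ changes. It has at most $J(n+1)/(2m)+O(1)$ breaks. We make the routes disjoint by assigning each shared activity to just one of them.

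Apply (5) with a uniform carrier having $k$ rows and $\lceil\alpha m\rceil$ columns. Take expectations, divide by $J$, and let $J\to\infty$. This yields

$$\mathbb EX_\sigma\le\frac{n+1}2\left[\frac{k\lceil\alpha m\rceil}m+\Bigl(1+\frac1m\Bigr)\mathbb Eh_1\right].$$

The right side does not depend on $\sigma$. Now let $n,w\to\infty$. Since $k/m\to\kappa$, Theorem 5 shows that it equals $(\kappa\alpha+\mu\delta+o(1))nw$. By (8), this is (11).

*Antichains.* Let $\ell/n\to\alpha$. List each nonempty antichain in order of $v$. The type of a family of $\ell$ antichains now records the multisets of $u$-coordinates of their first and last activities. There are at most $4^{\ell+n}=e^{o(nw)}$ types. Let $X_\sigma$ be the maximum of $\sum_p\min(D_p,n_p)$ over families of type $\sigma$.

Reflect successively in the lines $v=2w+1,\ 2(2w+1),\dots$ to obtain $J$ blocks with independent durations. Consecutive members of an antichain satisfy $|\Delta u|<\Delta v$, and so do two activities with the same $u$ in successive blocks. By the triangle inequality, best families of the reflected types join into $\ell$ long antichains. Their expected total value is $J\,\mathbb EX_\sigma$.

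Put $m=n$, write $i=gm+e$ as before, and place $D_p$ copies of $e$ in the word numbered $j$. Two different activities assigned the same letter and word would differ in $u$ by a nonzero multiple of $n$, which is impossible. Complete the words with fresh multiplicities. There are $J(2w+1)/2+O(1)$ of them.

Give one copy of the letter of $p$ to each of $\min(D_p,n_p)$ antichains containing $p$. Along an antichain, $i$ decreases strictly as $j$ increases strictly. We therefore obtain $\ell$ disjoint backward routes, each with at most $J(2w+1)/(2m)+O(1)$ breaks.

Apply (6) with a uniform carrier having $\lceil\kappa m\rceil$ rows and $\ell$ columns. As before,

$$\mathbb EX_\sigma\le\frac{2w+1}2\left[\frac{\lceil\kappa m\rceil\ell}m+\mathbb Es_1\right]=\bigl(\kappa\alpha+\mu(1-\delta)+o(1)\bigr)nw .$$

By (8), $\kappa\alpha+\mu(1-\delta)=\mu(1-\delta^2)=\mu\varphi(1-\delta)$. Concentration completes the proof.

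The two upper bounds in (10) are dual to each other, so neither can be improved.

THEOREM 7: *Let $S(n,w)$ have geometric durations, and let $n,w\to\infty$. Then*

$$\sup_k\left|\frac{G_k}{\mu nw}-\varphi\Bigl(\frac k{\theta w}\Bigr)\right|\to0 .$$

*If $0<\delta<1$ and $\lambda/n\to(1-\delta)\tau$, then $C(\lambda)/W\to\delta^2$.*

*Proof.* Put $x=k/(\theta w)$ and $x'=\ell/(\tau n)$, so that $k\ell=2xx'\mu nw$. Elementary calculus gives

$$\min_{x'\ge0}\,[1-\varphi(x')+2xx']=\varphi(x),\qquad \max_{x\ge0}\,[\varphi(x)-2x(1-\delta)]=\delta^2. \tag{12}$$

Insert the second bound of (10) into (2) and use the first identity. With probability tending to one, $G_k\ge[\varphi(x)-2\epsilon]\mu nw$ for all $k$. Together with the first bound of (10), this proves the first assertion. The second assertion follows from (1) and the second identity.

THEOREM 8: *Let $S(n,w)$ have independent exponential durations of mean one. Let $0<\delta<1$, $n,w\to\infty$, and $\lambda/n\to2(1-\delta)$. Let $Q(\lambda)$ be the least number of critical activities in an optimal schedule. Then*

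$$\frac{C(\lambda)}{W}\to\delta^2,\qquad \frac{Q(\lambda)}{nw}\to\delta .$$

*Proof.* The variables $\lfloor D_p/\epsilon\rfloor$ are geometric with $q=e^{-\epsilon}$. By (1), replacing each $D_p$ by $\epsilon\lfloor D_p/\epsilon\rfloor$ changes $C(\lambda)$ by at most $\epsilon nw$. For small $\epsilon$, Theorem 7 shows that the cost of the rounded project, divided by $nw$, tends to

$$\epsilon\mu\Bigl[1-\frac{2(1-\delta)}{\epsilon\tau}\Bigr]^2 .$$

As $\epsilon\to0$ we have $\epsilon\mu\to1$ and $\epsilon\tau\to2$. Since $W/(nw)\to1$, the first limit follows.

By Theorem 2, $Q(\lambda)=kn$, where $k$ attains the maximum in (1). For every $\lambda'$, equation (1) gives $C(\lambda')\ge C(\lambda)+k(\lambda-\lambda')$. Take $\lambda'=\lambda\pm2\epsilon n$ and apply the first limit at the three deadlines. We obtain

$$\delta-\epsilon/2-o(1)\le k/w\le\delta+\epsilon/2+o(1).$$

Since $\epsilon$ is arbitrary, this proves the second limit.

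## AN EXTENSION TO RANDOM POINTS

A finite set of points in the plane defines a project, with the coordinatewise order and unit normal durations. Its partition $\nu$ in the proof of Theorem 1 is the Robinson–Schensted shape of the permutation determined by the points [6].

THEOREM 9: *Take a Poisson process of unit intensity in a rectangle with sides of length $A$ parallel to $(1,1)$ and sides of length $B$ parallel to $(1,-1)$. As $A,B\to\infty$,*

$$\sup_k\left|\frac{G_k}{AB}-\varphi\Bigl(\frac k{\sqrt2B}\Bigr)\right|\to0 .$$

*If $0<\delta<1$ and $\lambda/A\to\sqrt2(1-\delta)$, then $C(\lambda)/W\to\delta^2$.*

*In particular, for $N$ independent uniform points in the diamond $|\xi|+|\eta|<1$ and every $r>0$,*

$$\frac{\nu_{\lceil r\sqrt N\rceil}}{\sqrt N}\to\max(\sqrt2-r,\,0).$$

*Thus the limit shape is an isosceles right triangle.*

*Proof.* Cover the plane by squares of side $\epsilon$ parallel to the axes. After a lattice translation, those meeting the rectangle belong to a staged project $S(n,w)$ with

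$$n=\sqrt2A/\epsilon+O(1),\qquad 2w=\sqrt2B/\epsilon+O(1).$$

A Poisson variable of mean $\epsilon^2$ is stochastically dominated by a geometric variable with $q=1-e^{-\epsilon^2}$. Indeed, $d$ arrivals by time $\epsilon^2$ require each of the first $d$ waiting times to be at most $\epsilon^2$. A chain of points lies in a chain of squares. Hence the first bound of (10), for this $q$, also bounds the number of points in $k$ chains.

Let first $A,B\to\infty$ and then $\epsilon\to0$. We have $\mu nw/(AB)\to1$ and $\theta w/B\to\sqrt2$. Therefore, for every $\epsilon'>0$ and with probability tending to one,

$$G_k\le\Bigl[\varphi\Bigl(\frac k{\sqrt2B}\Bigr)+\epsilon'\Bigr]AB\qquad\text{for all }k .$$

Reflection in a coordinate axis exchanges chains with antichains, and $A$ with $B$. So the same bound holds for $G'_\ell$, with argument $\ell/(\sqrt2A)$. Since $W/(AB)\to1$, equations (1), (2), and (12) give the first two assertions exactly as in Theorem 7.

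For the last assertion, scale the diamond so that $A=B=\sqrt N$. A Poisson sample and a sample of size $N$ can be coupled to differ in $o(N)$ points, and each point changes $G_k$ by at most one. Hence $G_{\lceil r\sqrt N\rceil}/N\to\varphi(r/\sqrt2)$. The increments $\nu_k=G_k-G_{k-1}$ are nonincreasing and the limit is differentiable. The scaled increments therefore converge to its derivative, which is $\max(\sqrt2-r,0)$. This completes the proof.

We now recall Sjöstrand's theorem [15]. Let $\rho$ be a probability density on the open unit square, and take $N$ independent points from $\rho$. For $\lambda>0$ and $\ell=\lfloor\lambda\sqrt N\rfloor$,

$$\frac{G'_\ell}N\to\sup_t\iint\rho\,\Phi\Bigl(\sqrt{2t_\xi t_\eta/\rho}\Bigr)\,d\xi\,d\eta .$$

Here $t$ ranges over the functions on the square that are nondecreasing in each variable and take values in $[0,\lambda]$. Subscripts denote partial derivatives, which exist almost everywhere, and the integrand is zero where $\rho=0$. The function $\Phi$ does not depend on $\rho$. Its value $\Phi(r)$ is the limiting fraction of points covered by $rA$ antichains in a rectangle as in Theorem 9, with $B/A$ large.

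THEOREM 10: *For $N$ unit activities drawn independently from a probability density $\rho$ on the unit square, and every $\lambda>0$,*

$$\frac{C(\lfloor\lambda\sqrt N\rfloor)}N\to\inf_t\iint\Bigl[\max\bigl(\sqrt\rho-\sqrt{t_\xi t_\eta},\,0\bigr)\Bigr]^2d\xi\,d\eta ,$$

*where $t$ ranges over the same class of functions.*

*Proof.* Theorem 9, after reflection, gives $\Phi(r)=\varphi(r/\sqrt2)$. Hence $1-\Phi(r)=[\max(1-r/\sqrt2,0)]^2$. By the proof of Theorem 1, $C(\ell)=N-G'_\ell$. Substitution in Sjöstrand's formula gives the result.

REMARK 2: The function $t$ may be read as a timetable for the whole project. Near a point it can accommodate activities at density $t_\xi t_\eta$ without expediting. Where the actual density is larger, the local cost is the squared difference of the two square roots.

## APPLICATIONS OF THE SQUARE LAW

Consider a large staged project with exponential durations and with comparable length and width. Shortening every activity in the same proportion $\delta$ shortens the project in that proportion, at a cost of $\delta W$. By Theorem 8, an optimal schedule meets the same deadline at a cost of about $\delta^2W$. Uniform expediting is thus too expensive by the factor $1/\delta$. To gain 10 per cent in time, it removes 10 per cent of the work where 1 per cent would do.

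The same theorem shows how far Kelley's observation holds in this model. The share of activities that must be critical equals the relative shortening. It is below a tenth just when the project is shortened by less than a tenth, and it does not become smaller as the project grows.

REMARK 3: The exact formulas rest on equal cost slopes, zero crash durations, and the particular distributions treated above. Theorem 4 holds for arbitrary words, but Theorem 5 uses the geometric law. We make no claim for unequal slopes, positive crash durations, or other distributions. The variational formula of Theorem 10 is obtained only for random points, not for lattice projects of general shape.
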